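# Parameter-Free Convex Bandits with $\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandit convex optimization on unbounded domains, with losses satisfying $|f_t(w)|\le G(\epsilon+\|w\|)$. When $G$ is known, we guarantee regret $\tilde O(d^{3.5}G(\epsilon+\|u\|)\sqrt T)$ against every comparator $u$, with no prior bound on $\|u\|$. The best previous bound of this type grew as $T^{3/4}$. When $G$ is also unknown, we guarantee $\tilde O(\mathrm{poly}(d)\,G(1+\|u\|)\sqrt T+G\|u\|^3)$ for $\epsilon=1$. The cubic term is necessary even if the losses are fully revealed. Both results are black-box reductions to the bounded problem with known parameters. On bounded domains, the second gives a scale-free algorithm with $\sqrt T$ regret.

## 1 Unconstrained Bandit Convex Optimization

Bandit convex optimization models sequential decisions in which only the cost of the chosen action is seen. Let $K\subseteq\mathbb R^d$ be a closed convex set that has nonempty interior and contains the origin. The main example is $K=\mathbb R^d$. In each of $T$ rounds, an adversary picks a convex loss $f_t:K\to\mathbb R$ while the learner picks $w_t\in K$. The learner then observes the single number $f_t(w_t)$. Its regret against $u\in K$ is
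$$R_T(u)=\sum_{t=1}^T \big(f_t(w_t)-f_t(u)\big).$$
An *oblivious* adversary fixes the losses in advance. An *adaptive* one may use $w_1,\dots,w_{t-1}$ to choose $f_t$.

Fix any norm and any $\epsilon>0$, and write $N(w)=\epsilon+\|w\|$. We assume that for some nonrandom $G>0$,
$$|f_t(w)|\le G\,N(w)\qquad\text{for all }t\text{ and all }w\in K.\tag{1}$$
Losses that are $L$-Lipschitz with $|f_t(0)|\le C$ satisfy (1) with $G=\max(L,C/\epsilon)$.

A learner who knows $G$ and $\|u\|$ can restrict its play to a ball, normalize the losses, and obtain
$$R_T(u)\le\tilde O\big(\mathrm{poly}(d)\,G\,N(u)\sqrt T\big).\tag{2}$$
Our aim is to obtain (2) for all $u$ at once, without this knowledge.

### 1.1 Earlier Algorithms and Lower Bounds

The problem is well understood when gradients are observed. If the Lipschitz constant is known, adapting to $\|u\|$ costs only logarithmic factors [15, 17]. If it is unknown, a further penalty is unavoidable [7]. Cutkosky [6] obtained $\tilde O(G(1+\|u\|)\sqrt T+G\|u\|^3)$, and Mhammedi and Koolen [16] showed that the exponent three is necessary in such a bound. Other trade-offs are possible if the bound may be nonlinear in $G$ [8].

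With bandit feedback, $\mathrm{poly}(d)\sqrt T$ regret is known for bounded domains and losses in a known interval [4, 9, 14]. Van der Hoeven, Cutkosky and Luo [13] introduced bandit algorithms that adapt to $\|u\|$. Their rates are $\sqrt T$ for linear losses, $T^{2/3}$ for smooth losses and $T^{3/4}$ for Lipschitz convex losses. They require a known Lipschitz constant and $f_t(0)=0$. The linear case has since been extended to dynamic regret [19]. Adaptation to an unknown loss range has been studied mainly for finitely many arms [5, 11, 18].

This leaves two questions for convex losses. Can a bandit algorithm adapt to $\|u\|$ at the rate $\sqrt T$? Can it also adapt to $G$, paying only the penalty that is needed with full information? To our knowledge both were open. We answer both affirmatively, without assuming $f_t(0)=0$.

## 2 Overview of Results and Methods

A *$(B,\eta)$-base* is a family of bandit algorithms, one for each convex body of dimension at most $d+1$. On $T$ convex losses with values in $[-1,1]$, each must have regret at most $B$ against the best fixed point, with probability at least $1-\eta$. We call the base oblivious or adaptive according to the adversaries it tolerates. We use two published results, rescaled from losses in $[0,1]$.

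- **Fokkema, van der Hoeven, Lattimore and Mayo [9].** For every $\eta\in(0,1)$ there is an oblivious base with $B=d^{3.5}\sqrt T\,\mathrm{polylog}(d,T,1/\eta)$.
- **Bubeck, Lee and Eldan [4, Theorem 1].** There is an adaptive base with $B=O(d^{9.5}\sqrt T\log^{7.5}T)$ and $\eta=1/T$.

For known $G$ and an oblivious adversary, the first base will give
$$R_T(u)\le\tilde O\big(d^{3.5}G(\epsilon+\|u\|)\sqrt T\big).\tag{3}$$
For unknown $G$ and an adaptive adversary, the second will give
$$R_T(u)\le\tilde O\big(d^{9.5}G(\epsilon+\|u\|)\sqrt T\big)+10Gk\sqrt T+\frac{3G\|u\|^3}{k^2},\tag{4}$$
where the user chooses $k\ge\epsilon/\sqrt T$. Both bounds hold with high probability for all $u\in K$ simultaneously. The powers of $d$ come from the bases.

Throughout, $\delta\in(0,1)$ is a confidence parameter, and
$$\ell=\lceil\log_2(20T/\delta)\rceil,\qquad \sigma=4\sqrt{d\ell T}.$$
In regret bounds, $\tilde O$ hides factors polylogarithmic in $d$, $T$, $1/\delta$ and $N(u)/\epsilon$. We assume $T\ge(d+3)^2$, since otherwise playing the origin has regret at most $2(d+3)GN(u)\sqrt T$.

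### 2.1 Outline of the Proof

1. An *anchor* plays inside a small ball, while a second learner tries to improve on it with short affine moves. If the second learner fails, convexity bounds the anchor's regret against every point of $K$. If it succeeds, we have earned enough negative regret to pay for doubling the ball (Section 3).
2. When $G$ is unknown, we clip the losses using a guess, called a *hint*. Clipping can destroy convexity, but learners whose moves are short enough still see convex losses. We run learners of many move lengths and construct an anchor that inherits their guarantee without identifying which ones are valid (Section 4).
3. We bound the cost of raising the hint by limiting how far from the origin we play. Occasional probes ensure that the hint does not remain far too small (Section 5).

Several ingredients have precedents. Restarting after negative regret appears in [4, 9, 12], and lifting a convex set to a cone appears in [1]. Playing a fixed point of maps proposed by other learners is the method of [3, 10]. Replacing that fixed point by a random iterate follows [20]. Hints based on a running maximum, and the artificial constraint that produces a cubic penalty, are from [6]. Forced exploration to detect an unknown range is used in [11].

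## 3 Step 1: Adapting to the Comparator When $G$ Is Known

A *move* is a pair $z=(\lambda,y)\in[0,1]\times\mathbb R^d$. It acts on points by
$$z\circ x=(1-\lambda)x+y.$$
For a closed convex $V\subseteq K$ with nonempty interior and $0\in V$, and for $r>0$, define
$$D(V,r)=\{z=(\lambda,y):\ \lambda\epsilon+\|y\|\le r,\ \ z\circ x\in V\text{ for all }x\in V\}.$$
This set contains $(\lambda,\lambda u)$ whenever $u\in V$, $\lambda\in[0,1]$ and $\lambda N(u)\le r$. In particular, it contains the identity move $0$ and has nonempty interior. Since $z\circ x$ is affine in $z$, it is a convex body in $\mathbb R^{d+1}$. Its moves satisfy $N(z\circ x)\le N(x)+r$.

Put $\beta=2B+\sigma+2$.

> **Algorithm 1 (known $G$).** For $\rho=2\epsilon,4\epsilon,8\epsilon,\dots$, run the following phase.
>
> 1. Set $H=2G\rho$ and $S_0=S_1=0$. Start base learner 0 on $K_\rho=\{w\in K:N(w)\le\rho\}$ and base learner 1 on $D(K,\rho)$.
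> 2. In each round, let $x_t$ and $z_t$ be their pending actions. Draw $I_t$ uniformly from $\{0,1\}$. Play $w_t=x_t$ if $I_t=0$, and $w_t=z_t\circ x_t$ otherwise.
> 3. Send $f_t(w_t)/H$ to learner $I_t$ only, which then chooses its next action. Add $2f_t(w_t)/H$ to $S_{I_t}$.
> 4. End the phase with a *win* as soon as $\Delta=S_1-S_0<-16\beta$.

The following lemma shows how a win pays for the next phase.

**Lemma 1.** *Consider consecutive phases with scales $H=H_1,2H_1,4H_1,\dots$, in which every phase except possibly the last ends in a win. Let $X\ge H_1/2$ and $a,b\ge0$. Suppose the regret of a phase is at most*

- *$aX$ if $H<X$;*
- *$bH$ if $H\ge X$;*
- *$-2bH$ if $H\ge X$ and the phase ends in a win.*

*Then the total regret is at most $X\big(a\log_2(2X/H_1)+2b\big)$.*

*Proof.* At most $\log_2(2X/H_1)$ phases have $H<X$. If exactly one phase has $H\ge X$, its scale is at most $2X$, so it contributes at most $2bX$. If several do, the last two together contribute at most zero, and so does each earlier one. ∎

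**Theorem 2.** *Run Algorithm 1 against an oblivious adversary, using an oblivious $(B,\eta)$-base with $\eta=2^{-\ell}/(2T)$. With probability at least $1-\delta$, every $u\in K$ satisfies*
$$R_T(u)\le42\,\beta\,G\,N(u)\Big(1+\log_2\frac{N(u)}\epsilon\Big).$$
*The same bound holds for $\mathbb E R_T(u)$ for each fixed $u$.*

*Proof.* Fix a phase and condition on everything before it. Sums run over the rounds of this phase so far. Write $F(u)=\sum_tf_t(u)$ and $g_t(z)=f_t(z\circ x_t)/H$. Since $N(z\circ x_t)\le2\rho$, the function $g_t$ is convex on $D(K,\rho)$ with values in $[-1,1]$.

Imagine continuing the phase until round $T$. Given the coins $I_t$, learner 0 faces a fixed sequence of losses. Given the coins and learner 0's randomness, so does learner 1. Padding with zero losses extends the base guarantee to any fixed prefix. Hence, except with probability $2T\eta=2^{-\ell}$, both learners have regret at most $B$ on their own rounds at all times.

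Take the nets of Lemma 8 in the two learners' domains. For a net point $z$ of learner 1, the terms $g_t(z)(2\cdot\mathbf 1[I_t=1]-1)$ are martingale differences bounded by one. So are the analogous terms for learner 0, and the terms $g_t(0)(1-2\cdot\mathbf 1[I_t=0])$. By Lemma 9, all these sums stay below $\sigma$, except with probability $2^{-\ell}$. Passing from the nets to the full domains costs at most 2. Thus, except with probability $2^{1-\ell}$, at all times
$$S_0\le \frac{F(u)}H+\beta\quad(u\in K_\rho),\qquad S_1\le\sum_tg_t(z)+\beta\quad(z\in D(K,\rho)),\qquad\sum_tg_t(0)\le S_0+\beta.\tag{5}$$

Taking $z=0$ gives $\Delta\le2\beta$. The stopping rule gives $\Delta\ge-17\beta$. The regret of the phase is $H(S_0+\Delta/2)-F(u)$. Set $X=2GN(u)$.

If $H\ge X$, then $u\in K_\rho$. The regret is at most $2\beta H$, and at most $-7\beta H$ after a win.

If $H<X$, take $\lambda=\rho/N(u)=H/X$ and $z=(\lambda,\lambda u)$. Convexity and (5) give
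$$S_0+\Delta\le(1-\lambda)(S_0+\beta)+\lambda F(u)/H+\beta.$$
Therefore $S_0-F(u)/H\le19\beta/\lambda$, and the regret is at most $20\beta X$.

Add $\beta\max(H,X)$ to each of these three bounds. Lemma 1 still applies, with $a=21\beta$, $b=3\beta$ and $H_1=4G\epsilon$, and yields the stated bound. There are at most $T$ phases, so the failure probability is at most $\delta$.

For the expectation, a phase in which (5) fails exceeds its original bound by at most $(2T+7\beta)\max(H,X)$. Given that the phase starts, this has probability at most $1/(10T)$. The expected excess is therefore covered by the term $\beta\max(H,X)$ that we added. ∎

The base of [9] now gives (3).

## 4 Step 2: With a Wrong Hint, Some Learner Is Still Right

Suppose we have only a hint $h$ in place of $G$. If $h<G$, the learners of Algorithm 1 may receive losses outside their range. Clipping those losses from above makes them nonconvex. The next lemma, proved in Appendix A, shows that short moves avoid this problem.

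**Lemma 3.** *If $x\in V$ and $z\in D(V,r)$, then $f_t(z\circ x)\le\max(f_t(x),0)+Gr$.*

From now on the base is adaptive. We describe each base learner by the distribution of its next action given its history of actions and feedback. Any algorithm can be described this way without changing its guarantee. We can then sample its next action several times without updating it.

Fix a radius $U\ge\epsilon$ and define
$$W=\{w\in K:\|w\|\le U\},\qquad W_\rho=\{w\in W:N(w)\le\rho\},$$
$$M=\ell^2,\qquad\theta=4M(B+2\sigma),\qquad\Theta=60M^2\theta.$$

> **Algorithm 2 (one phase, with hint $h$ and radius $\rho\ge2\epsilon$).**
>
> Set $H=2h\rho$, and let $\bar f_t$ be $f_t$ clipped to $[-H,H]$. Read $0/0$ as $0$.
>
> For each $j=0,\dots,M-1$, start an *inner* learner on $D(W_\rho,\rho2^{-j/\ell})$ and an *outer* learner on $D(W,\rho2^{-j/\ell})$. Number them $1,\dots,2M$, with domains $D_i=D(V_i,r_i)$. Set $S_0=\dots=S_{2M}=0$. In each round:
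>
> 1. Draw $\kappa$ uniformly from $\{0,\dots,T-1\}$. Starting at the origin, apply $\kappa$ independent moves, each sampled from a uniformly chosen inner learner. Call the result the anchor $x_t$. These samples update no learner.
> 2. With probability $1/2$, set $I_t=0$, play $w_t=x_t$, and add $2\bar f_t(w_t)/H$ to $S_0$.
> 3. Otherwise draw $I_t$ uniformly from $\{1,\dots,2M\}$ and a fresh move $z_t$ from learner $I_t$. Play $w_t=z_t\circ x_t$. Update that learner with action $z_t$ and feedback $\bar f_t(w_t)/H$. Add $4M\bar f_t(w_t)/H$ to $S_{I_t}$.
> 4. Let $\Delta_i=S_i-S_0$. End with an *alarm* if $|f_t(w_t)|>hN(w_t)$ or some $\Delta_i>2\theta$. Otherwise, end with a *win* if some outer learner has $\Delta_i<-\Theta$.

The anchor lies in $W_\rho$. Every play lies in $W$ and has $N(w_t)\le2\rho$.

The anchor is built so that the inner learners cannot do appreciably better than it on average. The alarm prevents any of them from doing much worse. Hence none does much better, and the anchor shares the guarantee of whichever inner learner is valid.

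In the next theorem, the phase may also be paused or terminated between rounds.

**Theorem 4.** *Suppose $h\ge G/T$, and put $\Gamma=\max(h,G)$. Conditionally on the past, the following hold except with probability $2^{1-\ell}+2M\eta$.*

*(a) If $h\ge G$, the phase raises no alarm.*

*(b) For every $u\in W$, with $X=4\Gamma N(u)$,*
$$\sum_t\big(\bar f_t(w_t)-f_t(u)\big)\le\begin{cases}2\Theta X&\text{if }H<X,\\ 5M\theta H&\text{if }H\ge X,\\ -10M\theta H&\text{if }H\ge X\text{ and the phase ends in a win.}\end{cases}$$

*Proof.* Write $g_t(z)=\bar f_t(z\circ x_t)/H$ and $F(u)=\sum_tf_t(u)$, summing over the rounds of the phase so far.

**Clean learners exist.** Call a round *bad* if $|f_t(x_t)|>h\rho$. In a bad round the anchor is played with probability $1/2$, and playing it raises an alarm. So, except with probability $2^{-\ell}$, fewer than $\ell$ bad rounds select a learner. There are then at most $\ell$ bad rounds in total.

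Call learner $i$ *clean* if $Gr_i\le h\rho$ and it has not been selected in a bad round. Since $h\ge G/T$, the interval
$$\Big(\frac H{4\Gamma},\frac H{2\Gamma}\Big]\tag{6}$$
contains $\ell$ of the radii $\rho2^{-j/\ell}$. Each of them satisfies $Gr_i\le h\rho$. Thus one inner learner and one outer learner with radii in (6) remain clean throughout the phase.

**Clean learners have low regret.** Suppose $Gr_i\le h\rho$ and round $t$ is not bad. Lemma 3 gives $f_t(z\circ x_t)\le H$ on all of $D_i$. There we have $g_t(z)=\max(f_t(z\circ x_t)/H,-1)$, which is convex with values in $[-1,1]$.

The function $g_t$ is determined before the fresh move $z_t$ is drawn. Everything else in the interaction therefore forms a randomized adaptive adversary for learner $i$. This includes the samples in line 1, which can be simulated from the learners' histories. Let this adversary switch permanently to zero losses when the phase ends, when learner $i$ is selected in a bad round, or when its regret first exceeds $B$. The base guarantee applies to the resulting game. So, except with probability $2M\eta$, every learner has regret at most $B$ on its own rounds for as long as it is clean.

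**The anchor is nearly stationary.** Condition on the past and on $f_t$. Let $y_0=0,y_1,y_2,\dots$ be the random orbit used in line 1. Applying one more random inner move to $x_t=y_\kappa$ gives a point distributed as $y_{\kappa+1}$. The increment of $\frac1M\sum_{i\text{ inner}}\Delta_i$ therefore has conditional mean
$$\frac1{TH}\sum_{s=0}^{T-1}\mathbb E\big[\bar f_t(y_{s+1})-\bar f_t(y_s)\big]\ge-\frac2T.$$
This increment is at most 4 in absolute value.

Apply Lemma 9 to these increments, to $g_t(0)(1-2\cdot\mathbf 1[I_t=0])$, and to $g_t(z)(4M\cdot\mathbf 1[I_t=i]-1)$ for every $i$ and every $z$ in the net of $D_i$. The last two kinds have conditional mean zero and are bounded by $1$ and $4M$, respectively. Except with probability $2^{-\ell}$, we obtain at all times
$$\sum_{i\text{ inner}}\Delta_i\ge-M\theta,\qquad\sum_tg_t(0)\le S_0+\theta.\tag{7}$$
We also obtain $S_i\le\sum_tg_t(z)+4M(B+\sigma)$ for every clean $i$ and every net point $z$.

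By Lemma 8, rounding a point of $D_i$ to the net costs at most $2/T$ in a round that is not bad. It costs at most 2 in a bad round. Since $2+2\ell\le4M\sigma$,
$$S_i\le\sum_tg_t(z)+\theta\qquad\text{for all clean }i\text{ and all }z\in D_i.\tag{8}$$
The rest of the proof is deterministic.

**Proof of (a).** If $h\ge G$, then $|f_t(w_t)|\le hN(w_t)$ always, no round is bad, and all learners are clean. Taking $z=0$ in (8) and using (7) gives $\Delta_i\le2\theta$.

**Comparing the anchor with $u$.** Let $i$ be clean and $u\in V_i$. Put $\lambda=\min(1,r_i/N(u))$ and $z=(\lambda,\lambda u)\in D_i$. Note that $|\lambda f_t(u)|\le Gr_i\le H/2$.

In a round that is not bad, the number $(1-\lambda)f_t(x_t)+\lambda f_t(u)$ lies in $[-H,H]$ and is at least $f_t(z\circ x_t)$. Clipping is monotone, so
$$g_t(z)\le(1-\lambda)g_t(0)+\lambda f_t(u)/H.$$
In a bad round this inequality fails by at most 3. Summing, and using (7), (8) and $3\ell\le\theta$, gives $S_i\le(1-\lambda)S_0+\lambda F(u)/H+3\theta$. Equivalently,
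$$S_0-\frac{F(u)}H\le\frac{3\theta-\Delta_i}\lambda.\tag{9}$$

**Proof of (b).** Each $\Delta_i$ changes by at most $4M\le\theta$ per round. By the stopping rules, every learner has $\Delta_i\le3\theta$, and every outer learner has $\Delta_i\ge-\Theta-\theta$. By (7), every inner learner then has $\Delta_i\ge-(4M-3)\theta$. The definition of the scores gives
$$\frac1H\sum_t\bar f_t(w_t)=S_0+\frac1{4M}\sum_{i=1}^{2M}\Delta_i\le S_0+\frac{3\theta}2-\frac\Theta{4M}\mathbf 1[\text{win}].\tag{10}$$

If $H<X$, use the clean outer learner with radius in (6). It has $\lambda\ge H/X$. By (9) and (10), the sum in (b) is at most
$$(4\theta+\Theta)X+\tfrac32\theta H\le2\Theta X.$$

If $H\ge X$, use the clean inner learner with radius in (6). Then $N(u)\le r_i\le\rho$, so $u\in W_\rho$ and $\lambda=1$. By (9) and (10), the sum in (b) is at most
$$H\big(4M\theta+\tfrac32\theta-15M\theta\cdot\mathbf 1[\text{win}]\big),$$
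which gives the other two cases. ∎

## 5 Step 3: Probes and an Artificial Constraint

Two costs remain. The first is the loss removed by clipping. Each clipped observation at least doubles the hint, so these losses form a geometric series. The restriction to $W$ bounds their sum by $O(GU)$.

The second arises while $h<G/T$, where Theorem 4 does not apply. Our own losses are then small, but a comparator could have very negative losses that we never see. Convexity lets us detect this using $d+3$ points.

Choose a simplex in $W_{2\epsilon}$ with respect to which every point of $W_{2\epsilon}$ has barycentric coordinates at most 2. A simplex of maximum volume has this property by Cramer's rule, as in the barycentric spanners of [2]. The *probes* are its $d+1$ vertices, its centroid and the origin. Let $a_t$ be the largest value of $|f_t|$ at a probe. Appendix A proves the following.

**Lemma 5.** *Every $u\in K$ satisfies $f_t(u)\ge-4(d+1)\,a_tN(u)/\epsilon$.*

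### 5.1 The Complete Algorithm

> **Algorithm 3 (unknown $G$).** Start a phase of Algorithm 2 with $h=0$ and $\rho=2\epsilon$. In each round:
>
> 1. With probability $(d+3)/\sqrt T$, pause the phase and play a uniformly random probe $w_t$. Raise an alarm if $|f_t(w_t)|>hN(w_t)$.
> 2. Otherwise, run one round of the current phase.
> 3. After a win, double $\rho$ and start a new phase.
> 4. After an alarm, set $h\leftarrow\max\big(2h,\,|f_t(w_t)|/N(w_t)\big)$ and $\rho\leftarrow2\epsilon$, and start a new phase.

**Theorem 6.** *Run Algorithm 3 with an adaptive $(B,\eta)$-base against an adaptive adversary. Let $P=1+\log_2(TU/\epsilon)$. With probability at least $1-\delta-2\ell^3P\eta$, every $u\in K$ satisfies*
$$R_T(u)\le C\,GN(u)\Big[\ell^7(B+\sigma)\Big(\ell+\log_2\frac{N(u)}\epsilon\Big)+d\sqrt T\Big]+10GU+3GT\|u\|\cdot\mathbf 1[\|u\|>U],$$
*where $C$ is an absolute constant.*

*Proof.* An *epoch* is a maximal run of rounds with the same hint. Call a round *early* if its hint is below $G/T$. The *main* epochs are those with $h\ge G/T$, up to and including the first with $h\ge G$. The hint at least doubles between epochs, so there are at most $\ell$ main epochs.

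**The good event.** In a phase that ends in a win, every observation satisfies $|f_t(w_t)|\le hN(w_t)\le2hU$. Hence $\Theta<4MTU/\rho$, which implies $\rho<TU$. Each epoch therefore has at most $P$ phases.

There are also at most $T$ phases in total. By a union bound, Theorem 4 holds for every phase of every main epoch, except with probability $\delta/10+2\ell^3P\eta$. On this event no alarm occurs once $h\ge G$. So every round is early or belongs to a main epoch, and $h\le2G$ throughout.

We need two further events, each failing with probability at most $e^{-\ell}$.

- There are at most $(d+3+\ell)\sqrt T$ probe rounds, by Hoeffding's inequality.
- At most $\lceil\ell\sqrt T\rceil$ early rounds have $a_t>2\epsilon G/T$. In each such round, the probe attaining $a_t$ is played with probability at least $1/\sqrt T$. Probes have $N(w)\le2\epsilon$, so playing it raises the hint above $G/T$.

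Assume all these events, and first let $u\in W$.

**Rounds that violate the hint.** If $|f_t(w_t)|>hN(w_t)$ and $h'$ is the new hint, then $|f_t(w_t)|\le2Uh'$. Successive new hints at least double and never exceed $2G$. The sum of $|f_t(w_t)|$ over these rounds is thus at most $8GU$. This covers all errors due to clipping, since every other round has $|f_t(w_t)|\le H$.

**Early rounds.** Our loss in early rounds that do not violate the hint totals at most $2GU$. By Lemma 5, early rounds with $a_t\le2\epsilon G/T$ contribute at most $8(d+1)GN(u)$ to $-\sum_tf_t(u)$. By (1), the other early rounds contribute at most $\lceil\ell\sqrt T\rceil GN(u)$.

**Probe rounds in main epochs.** Each has regret at most $G(2\epsilon+N(u))\le3GN(u)$.

**Other rounds in main epochs.** In each main epoch, apply Lemma 1 to the clipped regrets in Theorem 4(b), with
$$X=4\Gamma N(u),\qquad H_1=4h\epsilon,\qquad a=2\Theta,\qquad b=5M\theta.$$
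Since $\Gamma\le2G$ and $\Gamma/h\le T$, the epoch contributes at most
$$24\,\Theta\,GN(u)\big(\ell+\log_2(N(u)/\epsilon)\big).$$

There are at most $\ell$ main epochs, and $\Theta=240\ell^6(B+2\sigma)$. Adding the four contributions proves the theorem for $u\in W$.

If $\|u\|>U\ge\epsilon$, then (1) gives
$$R_T(u)\le R_T(0)+GT(2\epsilon+\|u\|)\le R_T(0)+3GT\|u\|,$$
and we apply the bound already proved at $0\in W$. ∎

To obtain (4), use the base of [4] with $\delta=1/T$ and $U=k\sqrt T$. If $\|u\|>U$, then $T<\|u\|^2/k^2$, which turns the last term into $3G\|u\|^3/k^2$. The failure probability is $O(P\log^3(T)/T)$.

## 6 Discussion of Parameters

**The offset $\epsilon$.** For $G$-Lipschitz losses with $f_t(0)=0$, condition (1) holds for every $\epsilon$. Taking $\epsilon=1/(d^{3.5}\sqrt T)$ in Theorem 2 gives
$$\mathbb E R_T(u)\le\tilde O\big(G+d^{3.5}G\|u\|\sqrt T\big).$$
This is the setting of [13], with $T^{3/4}$ replaced by $\sqrt T$ at the cost of a higher power of $d$. If the losses are $L$-Lipschitz with $|f_t(0)|\le C$ and neither constant is known, Algorithm 3 with $\epsilon=1$ achieves (4) with $G=\max(L,C)$.

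**Bounded domains.** Suppose $K$ is bounded and $|f_t|\le Y$ for an unknown $Y$. Take $\epsilon=U=\max_{w\in K}\|w\|$, so that (1) holds with $G=Y/\epsilon$. Theorem 6 gives regret $\tilde O(Y(B+d\sqrt T))$, with no Lipschitz assumption. Multiplying all losses by a positive constant leaves the plays of Algorithm 3 unchanged.

**The constraint $k$.** This parameter trades $Gk\sqrt T$ against $G\|u\|^3/k^2$. The trade-off cannot be improved. We adapt the argument of [7, 16] to randomized learners.

**Proposition 7.** *Let $K=\mathbb R$ and $A>0$. Suppose a learner, possibly with full information, satisfies $\Pr[R_T(0)\le GA]\ge3/4$ for every $G$ and every fixed sequence of $G$-Lipschitz convex losses vanishing at 0. Then on some such sequence with $G=1$, the point $u=2A$ satisfies $\Pr[R_T(u)\ge Tu/4]\ge1/2$.*

*Proof.* Use $f(w)=|w-2A|-2A$ in every round. Fix $t$, and consider the alternative sequence that equals $f$ before round $t$, equals $G|w|$ in round $t$ for some $G\ge1$, and is zero afterwards. The law of $w_t$ is the same under both sequences. Under the alternative, $R_T(0)\ge G|w_t|-2AT$. Letting $G\to\infty$ shows that $\Pr[|w_t|>A]\le1/4$.

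By Markov's inequality, with probability at least $1/2$, at least half the rounds of the original sequence have $|w_t|\le A$. Each of these has regret at least $A$ against $u$, and the other rounds have nonnegative regret. ∎

For $A=k\sqrt T$, the lower bound equals $u^3/(16k^2)$. For losses vanishing at the origin and sufficiently small $\epsilon$, Theorem 6 gives $R_T(0)\le11Gk\sqrt T$. The cubic term in (4) is therefore optimal up to an absolute constant.

## 7 Conclusion and Open Problems

Convex bandit algorithms can adapt to the comparator at the rate $\sqrt T$. They can also adapt to the scale of the losses, paying the same cubic penalty as a learner with full information. Apart from logarithmic factors and the $d\sqrt T$ cost of probing, the leading term is the regret of the bounded problem in one more dimension. Any improved base of the appropriate type improves our bounds directly.

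Three questions remain. The first is whether the logarithmic factors in Theorem 6, which we have not optimized, can be brought close to those of the full-information problem. The second is whether an oblivious base suffices when $G$ is unknown. Our anchor depends on the learners' own histories, which is why (4) has a larger power of $d$ than (3). The third is whether one can adapt separately to an unknown Lipschitz constant $L$ and an unknown offset $C$, with leading term $\mathrm{poly}(d)(C+L\|u\|)\sqrt T$.

## Appendix A: Proofs of Lemmas 3 and 5

*Proof of Lemma 3.* Let $z=(\lambda,y)$. If $\lambda>0$, repeated application of $z$ to $x$ stays in $V$ and converges to $y/\lambda$. Since $V$ is closed, $y/\lambda\in V$. Then
$$f_t(z\circ x)\le(1-\lambda)f_t(x)+\lambda f_t(y/\lambda)\le\max(f_t(x),0)+G(\lambda\epsilon+\|y\|).$$
If $\lambda=0$, then $x+ny\in V$ for every positive integer $n$, and
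$$f_t(x+y)\le(1-1/n)f_t(x)+GN(x+ny)/n.$$
As $n\to\infty$, the right side tends to $f_t(x)+G\|y\|$. ∎

*Proof of Lemma 5.* Let $c$ be the centroid, and let $v\in W_{2\epsilon}$ have barycentric coordinates $\alpha_i\le2$. The point $c'=c+(c-v)/(2d+1)$ has coordinates $(2-\alpha_i)/(2d+1)\ge0$. It therefore lies in the simplex, and $f_t(c')\le a_t$. Since $(2d+2)c=(2d+1)c'+v$, convexity gives
$$f_t(v)\ge(2d+2)f_t(c)-(2d+1)f_t(c')\ge-(4d+3)a_t.$$
For $u\in K$, take $\tau=\epsilon/N(u)$ and $v=\tau u\in W_{2\epsilon}$. Then
$$\tau f_t(u)\ge f_t(v)-(1-\tau)f_t(0)\ge-(4d+4)a_t.\qquad∎$$

## Appendix B: Nets and Concentration

**Lemma 8.** *Every convex body $D$ of dimension $n\le d+1$ has a subset $Z$ with $|Z|\le T^{2(d+1)}$ and the following property. For each $z\in D$ there is $z'\in Z$ such that $g(z')\le g(z)+2/T$ for every convex $g:D\to[-1,1]$.*

*Proof.* The statement is affine invariant. By John's theorem, we may assume $\mathbb B\subseteq D\subseteq n\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Let $Z$ be a maximal $1/T$-separated subset of $D$. Comparing volumes gives $|Z|\le(3nT)^n\le T^{2(d+1)}$.

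Some $z'\in Z$ is within $1/T$ of $(1-1/T)z$. Thus $z'=(1-1/T)z+v/T$ for some $v\in\mathbb B\subseteq D$, and convexity gives the claim. ∎

**Lemma 9.** *Consider at most $4\ell^2T^{2(d+1)}$ adapted sums, each with at most $T$ terms. Suppose the terms of sum $j$ are bounded by $b_j$ in absolute value. Except with probability $2^{-\ell}$, every sum $j$ stays within $b_j\sigma$ of the sum of its conditional means at all times.*

*Proof.* By the maximal Azuma–Hoeffding inequality, each sum fails with probability at most $2e^{-\sigma^2/(2T)}=2e^{-8d\ell}$. The number of sums is at most $2^{(2d+4)\ell}\le2^{6d\ell}$. A union bound completes the proof. ∎
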